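\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tO}{\widetilde O}
\newcommand{\Fin}{F^{\mathrm{in}}}
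\newcommand{\Fout}{F^{\mathrm{out}}}

\title{Common Demand Is Necessary and Sufficient for\\ Square-Root Regret in Bandit Inventory Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for online inventory optimization (OIO) assume that the learner observes a subgradient of each period's cost. We determine what is possible when it observes only its stock, its sales and the cost it paid. On every compact convex capacity set, one policy attains regret $\tO(n^{7/2}\sqrt{T/\alpha})$ against oblivious convex losses. Here $n$ is the number of products whose level can vary, and $\alpha$ is the mean of their common demand, that is, of the smallest demand among them, capped at the stock scale. The policy does not know $\alpha$. Common demand is also necessary. For every capacity set and every i.i.d.\ demand law, the rate $\sqrt{T/\alpha}$ is optimal up to logarithms for large $T$, and the regret is $\widetilde\Omega(T^{2/3})$ when $\alpha=0$. More generally, we find the minimax regret for every capacity set and every family of product baskets that are demanded together. The only exponents are $1/2$, $2/3$ and $1$.

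Recent analyses treat inventory carryover as a switching cost, which under bandit feedback would force the exponent $2/3$. We show that with common demand, carryover acts only as a delay. The policy probes around a hidden target, moves between probes on randomly timed ramps, and paces each ramp by a clock that can be read from censored sales. Without common demand, ordinary convex losses turn carryover into a true switching cost.
\end{abstract}

\section{Introduction}

A firm can raise its stock levels at once by ordering, but it can lower them only by selling. Online inventory optimization (OIO), introduced by \citet{hihat}, adds this restriction to online convex optimization (OCO). In each round the learner picks a vector of stock levels in a convex capacity set. The vector must dominate the stock left over from the previous round. Cumulative cost is compared with that of the best fixed vector.

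\citet{pineci} recently found the optimal rate in this model. In their policy an online learner steers a \emph{hidden target}, and the nearest feasible level is implemented. The distance between the two behaves as a queue served by the \emph{common demand} $d_t^{\min}=\min_i d_{t,i}$. Suppose that common demand reaches $\rho$ with conditional probability at least $\mu$, a condition known as uniformly probably positive demand (UPPD). Then OIO reduces to OCO with a switching cost, and the regret is $\tO(\sqrt{T/\mu})$. Since $\mu$ can be exponentially small in the number of products, they name the removal of this condition as the first open direction. Under a single linear capacity constraint, \citet{ichikawa} already need only that each product sells out from time to time.

All of these results use a subgradient of the loss. Sales reveal one for the newsvendor loss with known cost rates. They do not when the cost arrives as a single figure, such as a logistics provider's invoice under changing tariffs. The learner then has \emph{bandit feedback} and must keep varying its stock levels in order to learn. The reduction to switching costs cannot give $\sqrt T$ regret here, because bandit problems with switching costs have regret of order $T^{2/3}$ \citep{dekel}. This raises two questions. Is carryover really a switching cost, or is it only bounded by one? And is common demand a feature of the problem, or only of its analysis?

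\begin{table}[htbp]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Feedback & Capacity set & Demand & Regret\\
\midrule
\citet{hihat} & subgradient & general & common & $\tO(\sqrt T/\mu)$\\
\citet{ichikawa} & subgradient & linear & productwise & $\tO(\sqrt{L_{\max}T})$\\
\citet{pineci} & subgradient & general & common & $\widetilde\Theta(\sqrt{T/\mu})$\\
\midrule
\textbf{This paper} & bandit & general & common & $\widetilde\Theta(\sqrt{T/(\rho\mu)})$\\
\textbf{This paper} & bandit & general & baskets only & $\widetilde\Theta(T^{2/3}/\nu^{1/3})$ or $\widetilde\Theta(T)$\\
\bottomrule
\end{tabular}
\caption{Static regret in OIO for large $T$. Factors depending on the dimension, the capacity set and the basket family are omitted, as is $\rho$ in the subgradient rows. $L_{\max}$ is the longest sell-out time, and $\nu$ is the probability that a given basket is demanded. The lower bounds in the last two rows hold on each capacity set.}
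\label{tab}
\end{table}

\subsection{Our contributions}

Under bandit feedback the two questions have one answer: carryover is a true switching cost precisely when common demand is absent. Table~\ref{tab} summarizes the resulting rates.

\begin{enumerate}
\item \emph{Sufficiency} (Theorem~\ref{thm:upper}). On every compact convex capacity set, sales and realized costs suffice for regret $\tO(n^{7/2}\sqrt{T/(\rho\mu)})$ under UPPD. The constants do not depend on the shape of the set, and the policy knows neither $\rho$ nor $\mu$. To our knowledge, this is the first $\sqrt T$ guarantee for adversarial OIO without subgradients.
\item \emph{Necessity} (Theorem~\ref{thm:lower}). For every capacity set and every i.i.d.\ demand law without common demand, the regret is $\widetilde\Omega(T^{2/3})$. The same barrier holds for two products with newsvendor losses and one warehouse constraint, where subgradients give $\tO(\sqrt T)$. With independent product demands, the coefficient of $\sqrt T$ can be forced to grow exponentially in $n$.
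\item \emph{Classification} (Theorem~\ref{thm:minimax}). For every capacity set and every family of baskets, we determine the minimax regret up to logarithms, jointly in the horizon, the demand size and the two demand probabilities.
\end{enumerate}

The upper bound is a black-box reduction to bandit convex optimization. Unlike the hidden-target reduction of \citet{pineci}, it places no condition on how the base learner moves.

\subsection{Relation to prior work}

\paragraph{Inventory learning.}
Hidden targets go back to \citet{huh} and \citet{shi}, and were brought to OIO by \citet{ichikawa} and \citet{pineci}. The last paper is our starting point. We use its observation that common demand permits a short move in any direction. \citet{agrawal} apply convex bandit methods to a single product with i.i.d.\ demand. \citet{lugosi} treat adversarial censored demand without carryover.

\paragraph{Bandits with restricted movement.}
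\citet{dekel} prove the $T^{2/3}$ lower bound for switching costs, and \citet{koren} study movement costs. Our lower bound uses the multi-scale random walk of the former. The idea of simulating a switching cost in a model that has none appears in \citet{composite}. What is new here is a simulation by the inventory constraint and memoryless convex losses. \citet{sunlu} obtain $\sqrt T$ regret in bandit control for smooth, strongly convex costs. \citet{hosseini} study linear bandits under sliding-window constraints, and \citet{blocking} study stochastic convex bandits under blocking constraints.

\paragraph{Bandit convex optimization.}
Our base learner is that of \citet{bakhtiari}. The reduction borrows several known devices. Contracting probes toward their mean and applying Jensen's inequality is from \citet{bubeck}. Negative regret from a logarithmic barrier with increasing learning rates is from \citet{corral}, and \citet{lee} combine it with a lift to a cone. Alternating between copies of a learner to absorb a delay is from \citet{weinberger}.

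\subsection{Notation and organization}

Write $[n]=\{1,\dots,n\}$. Vector inequalities $\succeq$, minima and positive parts are coordinatewise. The norm $\norm{\cdot}$ is the $\ell_\infty$ norm, $\one_S$ is the indicator vector of $S\subseteq[n]$, and $\one=\one_{[n]}$. A tilde hides polylogarithmic factors in $n$ and $T$. We take $T\ge2$ and $1/0=\infty$.

Section~\ref{sec:model} gives the model, Section~\ref{sec:reduction} the reduction, and Section~\ref{sec:guarantees} the regret bounds. The appendices contain all proofs.

\section{Model and base learner}\label{sec:model}

\subsection{OIO with bandit feedback}

Before play, the environment draws demands $d_t\in\R_+^n$ and losses $\ell_t:\Y\to\R$, for $t\in[T]$, from an arbitrary joint law. The initial inventory is $x_1=0$. In round $t$:
\begin{enumerate}
\item The learner sees $x_t$ and chooses a level $y_t\in\Y$ with $y_t\succeq x_t$.
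\item It observes the sales $s_t=\min\{y_t,d_t\}$ and the number $\ell_t(y_t)$.
\item The next inventory satisfies $0\preceq x_{t+1}\preceq(y_t-d_t)^+$.
\end{enumerate}
The regret is $R_T=\sum_t\ell_t(y_t)-\min_{u\in\Y}\sum_t\ell_t(u)$. Our upper bounds allow any extra depletion in step 3, depending on the play so far. Our lower bounds use \emph{lost sales}, $x_{t+1}=(y_t-d_t)^+$. In either case,
\begin{equation}\label{eq:feasible}
\text{every } y\in\Y \text{ with } y\succeq y_t-d_t \text{ is feasible in round } t+1.
\end{equation}

\begin{assumption}[Normalized problem]\label{ass:problem}
The set $\Y\subseteq[0,1]^n$ is compact and convex, and no coordinate is constant on it. Each $\ell_t:\Y\to[0,1]$ is convex and $1$-Lipschitz.
\end{assumption}

This assumption is in force throughout. Any problem with bounded Lipschitz losses takes this form after a change of units. A product with a constant level can be deleted, because its inventory constraint never binds.

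The environment is oblivious, as in \citet{hihat}. \citet{pineci} let it choose $\ell_t$ after seeing $y_t$, but bandit learning is then impossible. Both losses $\frac12\pm\frac12(y_1-y_{t,1})$ always report $\frac12$, and one of the two signs forces linear regret.

\subsection{Demand conditions}

Let $\bar d_t=\min\{1,d_t^{\min}\}$. The \emph{clearing time} $H^\star$ of a demand sequence is the least positive integer $H$ such that $\bar d_t$ sums to at least $1$ over every $H$ consecutive rounds of $[T]$. Vacuously, $H^\star\le T+1$.

To describe demand that does not reach all products at once, fix a nonempty family $\cS$ of proper subsets of $[n]$, called \emph{baskets}. Let $\F_t$ be generated by the demands and losses up to round $t$.

\begin{assumption}[Common and basket demand]\label{ass:demand}
There are $\rho\in(0,1]$, $\mu\in[0,1]$ and $\nu\in(0,1]$ such that, almost surely, for all $t$ and all $S\in\cS$,
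\[
\Prob(d_t\succeq\rho\one\mid\F_{t-1})\ge\mu,
\qquad
\Prob(d_t\succeq\rho\one_S\mid\F_{t-1})\ge\nu .
\]
\end{assumption}

Taking $\cS=\{\emptyset\}$ and $\mu>0$ gives UPPD. Taking the singletons and $\mu=0$ gives purely productwise demand.

\subsection{The base learner}

We use one external result. In bandit convex optimization on a set $\K$, the learner draws $X_j\in\K$ and observes $f_j(X_j)$. The convex function $f_j:\K\to[0,1]$ may depend on $X_1,\dots,X_{j-1}$ and on the adversary's own randomness.

\begin{theorem}[\citealp{bakhtiari}]\label{thm:base}
There is a bound $\cR_N=\tO(n^{3/2}\sqrt N)$ with the following property. For every compact convex $\K\subset\R^{n+1}$ and horizon $N$, some learner satisfies $\E\sum_{j=1}^N(f_j(X_j)-f_j(x))\le\cR_N$ for every such adversary and every fixed $x\in\K$.
\end{theorem}

If $\K$ has empty interior, the result is applied in its affine hull. We enlarge $\cR_N$ if necessary so that $\cR_N\ge\sqrt N$. We regard a learner as a rule that maps its past actions and observations to a distribution on $\K$. The reduction uses a draw from this distribution and its mean, and nothing else about the learner.

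\section{From carryover to delay}\label{sec:reduction}

The obvious policy moves toward the base learner's next probe whenever the stock allows. The time spent at a probe then depends on the probe, and an environment that ties its losses to demand can exploit this dependence. We instead pace all moves by a clock that does not depend on the probes being connected. Common demand would be such a clock, but a learner holding little stock cannot observe large demands. We therefore first confine the probes to within a constant factor of a hidden target.

\subsection{A hidden target without gradients}

Consider a game with steps $j=1,\dots,N$. At step $j$ the learner chooses a hidden target $z_j$ and a random probe $Y_j\in\Y$. It receives a value $F_j(Y_j)$ with a delay, just before step $j+2$.

Let $z_1$ maximize $\sum_i\log y_i$ over $\Y$. Define
\[
\Z=(1-\tfrac1N)\Y+\tfrac1Nz_1,\qquad P=1+n\log_2(2N),\qquad \kappa=24P\cR_N,\qquad \omega(r)=r-1-\log r.
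\]
For a strictly positive vector $b$, define the compact convex set
\[
\K(b)=\{(\tau,\tau y):\ 0\le\tau\le\tfrac12,\ y\in\Y,\ \tau y\preceq b\}.
\]
A point of $\K(b)$ is an instruction to move a fraction $\tau$ of the way from the target to $y$.

\begin{algorithm}[H]
\caption{Hidden-Target Probing}\label{alg}
\For{$j=1,\dots,N$}{
Let $b_{j,i}$ be the largest integer power of $2$ not exceeding $\min_{k\le j}z_{k,i}$\;
If $j=1$ or $b_j\ne b_{j-1}$, start a new \emph{phase} with two fresh base learners on $\K(b_j)$ with horizon $N$, one for odd steps and one for even steps\;
Draw $(\tau_j,\xi_j)$ from the active learner and probe $Y_j=(1-\tau_j)z_j+\xi_j$\;
Let $\bar Y_j$ be the mean of $Y_j$ under this draw\;
Choose $g_j$ with $\norm{g_j}_1\le1$ and $\ip{g_j}{z_j-\bar Y_j}=\norm{z_j-\bar Y_j}$, by a fixed rule\;
Set $w_{j,i}=\kappa\log_2(4Nb_{j,i}/z_{1,i})$ and $z_{j+1}=\argmin_{z\in\Z}\{\ip{g_j}{z}+\sum_iw_{j,i}\,\omega(z_i/z_{j,i})\}$\;
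When $F_j(Y_j)$ arrives, report $\frac13(1+F_j(Y_j)-\ip{g_j}{Y_j-z_j})$ to the learner that drew it\;
}
\end{algorithm}

\begin{proposition}[Local probes suffice]\label{prop:local}
Suppose that each $F_j:\Y\to[0,1]$ is convex, $1$-Lipschitz and determined by $z_1,\dots,z_j$. Then Algorithm~\ref{alg} satisfies $Y_j\in\Y$,
\begin{equation}\label{eq:local}
\tfrac12z_j\preceq Y_j\preceq2z_j,\qquad \tfrac12z_j\preceq z_{j+1}\preceq2z_j,
\end{equation}
and, for every $u\in\Y$,
\[
\E\sum_{j=1}^N\bigl(F_j(Y_j)-F_j(u)\bigr)=O\bigl(n^2\log^3(2N)\,\cR_N\bigr).
\]
\end{proposition}

\noindent\textbf{Proof idea.}
The loss is split into a linear part $g_j$, which goes to the target, and a residual, which goes to the base learner. The vector $g_j$ records where the base learner pulls away from the target. This choice converts regret against a short move toward $u$ into regret against $u$ itself. The conversion loses a factor of about $\sum_iu_i/b_{j,i}$, and the decreasing weights $w_{j,i}$ produce a negative term that cancels this loss.

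\subsection{Randomized ramps}

We now connect the probes in time. Fix a slot length $H$. Let $K=\lceil\log_2T\rceil$, $B=(2K+1)H$ and $N=\lceil T/B\rceil$. Divide time into $N$ blocks of $B$ rounds, and each block into slots $k=-K,\dots,K$ of $H$ rounds. Losses after round $T$ are zero. Put $Y_0=z_0=z_1$.

The probe $Y_j$ is drawn at the start of block $j$. Independently, draw a \emph{ramp slot} $\sigma_j$ with $\Prob(\sigma_j=k)=p_k\propto2^{-|k|}$. Suppose that every round $t$ has a \emph{pace} $\theta_t\in[0,1]$, known to the learner in that round. For $t$ in slot $k=k(t)$ of block $j$, the \emph{planned level} is
\[
\hat y_t=
\begin{cases}
Y_{j-1},&k<\sigma_j,\\
(1-\theta_t)Y_{j-1}+\theta_tY_j,&k=\sigma_j,\\
Y_j,&k>\sigma_j.
\end{cases}
\]
Averaged over $\sigma_j$, the weight on $Y_j$ is $\bar\theta_t=\Prob(\sigma_j<k)+p_k\theta_t$. With sums over the rounds of block $j$, define
\[
\Fin_j=\sum_{t:\,k(t)>\sigma_j}\frac{\bar\theta_t}{\Prob(\sigma_j<k(t))}\,\ell_t,
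\qquad
\Fout_j=\sum_{t:\,k(t)<\sigma_j}\frac{1-\bar\theta_t}{\Prob(\sigma_j>k(t))}\,\ell_t .
\]
Algorithm~\ref{alg} is run on $F_j=(\Fin_j+\Fout_{j+1})/(6B)$, where $\Fout_{N+1}=0$. The value $F_j(Y_j)$ uses only costs from rounds outside the ramp slots in which the planned level is $Y_j$. It is available at the end of block $j+1$, as required.

\begin{proposition}[Ramps carry no switching cost]\label{prop:ramp}
Suppose that for every round $t$ of block $j$, both $\theta_t$ and $\ell_t$ are determined by $z_0,\dots,z_{j-1}$. Then, for every $u\in\Y$,
\[
\E\sum_{t=1}^T\bigl(\ell_t(\hat y_t)-\ell_t(u)\bigr)=\tO\bigl(n^{7/2}\sqrt{TH}\bigr).
\]
\end{proposition}

By convexity, a round on the ramp costs no more than a weighted average of the costs of its endpoints. Those two costs are not observed in that round. However, the ramp is comparably likely to come one slot earlier or one slot later, so bounded importance weights recover both. Each ramp is thus charged to the probes that it connects, and no movement term remains.

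\subsection{The sales clock}

For a round $t$ of block $j$, define
\begin{equation}\label{eq:clock}
c_t=\min\Bigl\{1,\ \min_i\frac{4d_{t,i}}{z_{j-1,i}}\Bigr\},
\qquad
\theta_t=\min\Bigl\{1,\ \frac1{16}\sum_{r<t\text{ in the slot of }t}c_r\Bigr\}.
\end{equation}
A slot \emph{fails} if $c_t$ sums to less than $16$ over it.

\begin{lemma}[The clock is observable and safe]\label{lem:clock}
We have $c_t\ge\bar d_t$. If $y_t=\hat y_t$, then $c_t$ can be computed from the sales $s_t$. If $z_1$ is feasible in the first round, then the planned levels are feasible up to the end of the first slot that fails.
\end{lemma}

\section{Optimal guarantees}\label{sec:guarantees}

\subsection{Common demand is sufficient}

The full policy makes runs with $H=1,2,4,\dots$. Each run starts afresh at $z_1$ and plays the planned levels with the pace \eqref{eq:clock} until a slot fails. The policy then returns to $z_1$ along a line segment, going as far in each round as the inventory allows. The next run begins as soon as $z_1$ is feasible. Only $\Y$ and $T$ are inputs.

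\begin{theorem}[Square-root regret from sales and costs]\label{thm:upper}
For every fixed sequence of demands and losses, this policy satisfies
\[
\E R_T=\tO\bigl(n^{7/2}\sqrt{TH^\star}\bigr).
\]
If the sequence is random and $\E[\bar d_t\mid\F_{t-1}]\ge\alpha$ almost surely for all $t$, then $\E R_T=\tO(n^{7/2}\sqrt{T/\alpha})$. Under UPPD this holds with $\alpha=\rho\mu$. The hidden constants are universal.
\end{theorem}

\subsection{Common demand is necessary}\label{sec:lower}

\begin{theorem}[A lower bound for every demand law]\label{thm:lower}
Let the demands be i.i.d., with $\alpha=\E\bar d_1$ and $\lambda=\Prob(d_1\ne0)$, and let the dynamics be lost sales. There is a loss process, with each $d_t$ independent of $\F_{t-1}$, for which every policy satisfies
\[
\E R_T\ge\frac{c}{\log^{3/2}T}\,\min\Bigl\{T,\ \sqrt{\frac T\alpha},\ \frac{T^{2/3}}{\lambda^{1/3}}\Bigr\}.
\]
This holds even if the policy knows the demand law and sees past demands. The constant $c>0$ depends only on $\Y$, and it is universal when $\Y=[0,1]^n$.
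\end{theorem}

If $\alpha>0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the rate $\sqrt{T/\alpha}$ for all $T\ge\alpha^{-3}$. If $\alpha=0$, the regret is $\widetilde\Omega(T^{2/3})$. As a further example, take the cube, with demands given by independent fair coins. The lower bound is then of order $\min\{2^{n/2}\sqrt T,T^{2/3}\}/\log^{3/2}T$. Setting $T=8^n$ shows that no bound of the form $\tO(\mathrm{poly}(n)\sqrt T)$ is possible.

The proof builds a switching cost out of the inventory constraint. Let $V=\mathrm{span}(\Y-\Y)$. No coordinate vanishes identically on $V$, so some $v\in V$ has no zero coordinate. After scaling $v$, choose $y^\circ$ with $y^\circ\pm v\in\Y$. Put
\[
\phi_i(y)=\frac{y_i-y_i^\circ}{v_i},\qquad \psi_i(y)=\frac{y_i-y_i^\circ}{|v_i|},\qquad A=\frac1{\min_i|v_i|}.
\]
Let $\iota(d)$ be the first index minimizing $d_i$. Let $q$ be the law of $\iota(d_1)$ given $d_1\ne0$, or any law if $\lambda=0$. Draw $I_1\sim q$ independently of the demands. Set $I_{t+1}=\iota(d_t)$ if $d_t\ne0$, and $I_{t+1}=I_t$ otherwise. Define the convex loss
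\begin{equation}\label{eq:penalty}
\pi_t(y)=\Bigl(\max_i\phi_i(y)-\min_i\phi_i(y)\Bigr)+\Bigl(\psi_{I_t}(y)-\sum_iq_i\psi_i(y)\Bigr).
\end{equation}
Call a sequence $(y_t)$ \emph{nonanticipating} if each $y_t$ is a function of $d_1,\dots,d_{t-1}$ and of auxiliary randomness, including $I_1$, that is independent of the demands.

\begin{proposition}[Carryover charges for movement]\label{prop:charge}
We have $\E\pi_t(y^\circ\pm v)=0$. Under lost sales, every feasible nonanticipating sequence satisfies
\[
\E\sum_{t=1}^{T-1}\bigl|\phi_{I_{t+1}}(y_{t+1})-\phi_{I_t}(y_t)\bigr|\le\lambda\,\E\sum_{t=1}^T\pi_t(y_t)+2A(1+\alpha T).
\]
\end{proposition}

\noindent\textbf{Proof idea.}
The first part of \eqref{eq:penalty} asks all products to move together. The second is a holding charge on the product that sold least, centered so that it has mean zero at any fixed level. The learner can raise that product's level, but can lower it only by the common demand. So it has a free movement budget of order $1+\alpha T$ and pays $1/\lambda$ for each further unit. A multi-scale random walk then hides the better of $y^\circ\pm v$ from any learner that moves little.

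\begin{corollary}[Newsvendor losses]\label{cor:newsvendor}
Let $\Y=\{y\in\R_+^2:y_1+y_2\le1\}$. There is an environment in which a uniformly random product sells out in each round, the losses are
\[
\ell_t(y)=\sum_{i=1}^2\bigl(h_t(y_i-d_{t,i})^++h'_t(d_{t,i}-y_i)^+\bigr)
\]
with unobserved rates $h_t,h'_t\in[\frac15,\frac35]$, and every policy has regret $\widetilde\Omega(T^{2/3})$.
\end{corollary}

\subsection{The minimax regret for every basket family}

Demand for a basket $S$ permits small moves in the cone $C_S=\{v\in V:v_i\ge0\text{ for all }i\notin S\}$.

\begin{definition}
The family $\cS$ \emph{unlocks} $\Y$ if $\sum_{S\in\cS}C_S=V$.
\end{definition}

If $\Y$ has nonempty interior, this just says that every product lies in some basket. The singletons unlock the segment $y_1+y_2=1$ but not the segment $y_1=y_2$.

\begin{theorem}[Minimax regret]\label{thm:minimax}
Let $\mathfrak R_T$ be the minimax expected regret over environments satisfying Assumption~\ref{ass:demand}, with $\nu\le1/|\cS|$. Then
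\[
\mathfrak R_T=
\begin{cases}
\widetilde\Theta\Bigl(\min\Bigl\{T,\ \sqrt{\dfrac T{\rho\mu}},\ \sqrt{\dfrac T{\rho\nu}}+\dfrac{T^{2/3}}{\nu^{1/3}}\Bigr\}\Bigr)&\text{if $\cS$ unlocks $\Y$,}\\[3mm]
\widetilde\Theta\Bigl(\min\Bigl\{T,\ \sqrt{\dfrac T{\rho\mu}}\Bigr\}\Bigr)&\text{otherwise.}
\end{cases}
\]
The hidden constants depend only on $\Y$ and $\cS$.
\end{theorem}

For fixed parameters, the exponent of $T$ is $1/2$ if $\mu>0$. If $\mu=0$, it is $2/3$ when the baskets unlock $\Y$ and $1$ when they do not. The $T^{2/3}$ policy follows each ramp by a zigzag, one basket at a time. Convexity does not cover these excursions from the ramp, and their cost is the switching cost that Theorem~\ref{thm:lower} shows to be unavoidable.

\section{Conclusion}

With subgradient feedback, a delay and a switching cost are both compatible with $\sqrt T$ regret, so little is lost by treating carryover as the latter. Bandit feedback separates them. With common demand, carryover only slows the rate at which probes can be exchanged, and the $\sqrt{T/\mu}$ rate survives the loss of gradients. Without it, the exponent is at least $2/3$ on every capacity set. Any $\sqrt T$ theory that dispenses with common demand must therefore use richer feedback or restrict the losses further.

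Several questions remain. The factor $n^{7/2}$ exceeds the base learner's dimension factor by $n^2$, and we do not know whether carryover must add to the dimension dependence. Our bounds hold in expectation, and we have not addressed running time. Finally, the clock reads the sales of an exogenous demand, so a model in which customers substitute between products would need a different clock.

\appendix

\section{Omitted proofs from Section~\ref{sec:reduction}}

\subsection{Proof of Proposition~\ref{prop:local}}

Relative interior points of $\Y$ are strictly positive, so $z_1$ is strictly positive. Its first-order condition is
\begin{equation}\label{eq:center}
\sum_iy_i/z_{1,i}\le n\qquad\text{for all }y\in\Y.
\end{equation}
Every point of $\Z$ dominates $z_1/N$. Hence $z_{1,i}/(2N)<b_{j,i}\le z_{1,i}$, there are at most $P$ phases, and $\kappa\le w_{j,i}\le\kappa\log_2(4N)$. Whenever $b_{j,i}$ falls, $w_{j,i}$ falls by at least $\kappa$.

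Replacing $u$ by $(1-\frac1N)u+\frac1Nz_1$ changes $\sum_jF_j(u)$ by at most $1$. We may therefore assume $u\in\Z$.

\paragraph{Locality.}
The probe $Y_j$ is a convex combination of points of $\Y$. The bounds on it in \eqref{eq:local} follow from $\tau_j\le\frac12$ and $0\preceq\xi_j\preceq b_j\preceq z_j$. Testing the first-order condition for $z_{j+1}$ at $z_j$ gives
\[
\sum_iw_{j,i}\frac{(z_{j+1,i}-z_{j,i})^2}{z_{j,i}\,z_{j+1,i}}\le\ip{g_j}{z_j-z_{j+1}}\le\norm{z_j-z_{j+1}}.
\]
Let $r=\max_i|z_{j+1,i}-z_{j,i}|/\sqrt{z_{j,i}z_{j+1,i}}$. All coordinates are at most $1$, so $\norm{z_j-z_{j+1}}\le r$. Thus $\kappa r^2\le r$, and
\begin{equation}\label{eq:stable}
\norm{z_j-z_{j+1}}\le r\le1/\kappa\le\tfrac12.
\end{equation}
A ratio $z_{j+1,i}/z_{j,i}$ outside $[\frac12,2]$ would give $r>\sqrt2-1/\sqrt2>\frac12$. This proves \eqref{eq:local}.

\paragraph{Regret of the target.}
The sum $\sum_iw_{j,i}\omega(z_i/z_{j,i})$ is the Bregman divergence of $-\sum_iw_{j,i}\log z_i$. Testing the first-order condition at $u$ and using the three-point identity gives
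\[
\ip{g_j}{z_{j+1}-u}\le\sum_iw_{j,i}\bigl(\omega(u_i/z_{j,i})-\omega(u_i/z_{j+1,i})\bigr).
\]
Sum over $j$, and use \eqref{eq:stable} and $\omega\ge0$:
\[
\sum_{j=1}^N\ip{g_j}{z_j-u}\le\frac N\kappa+\sum_iw_{1,i}\,\omega\Bigl(\frac{u_i}{z_{1,i}}\Bigr)-\sum_i\sum_{j=2}^N(w_{j-1,i}-w_{j,i})\,\omega\Bigl(\frac{u_i}{z_{j,i}}\Bigr).
\]
By \eqref{eq:center} and $u\succeq z_1/N$, we have $\sum_i\omega(u_i/z_{1,i})\le n\log N$.

Every term of the double sum is nonnegative. Fix $i$. If $b_{j,i}$ ever falls, then $z_{j,i}<2b_{N,i}$ at the last step $j$ at which it does. Since $\omega(r)\ge r/2-1$, that step contributes at least $\kappa(u_i/(4b_{N,i})-1)$. If it never falls, then $z_{1,i}<2b_{N,i}$, and the contribution is $0\ge\kappa(u_i/(4b_{N,i})-u_i/(2z_{1,i}))$. Using \eqref{eq:center} again, on every sample path
\begin{equation}\label{eq:target}
\sum_{j=1}^N\ip{g_j}{z_j-u}\le\frac N\kappa+\kappa n\Bigl(\log_2(4N)\log N+\frac32\Bigr)-\frac\kappa4\sum_i\frac{u_i}{b_{N,i}}.
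\end{equation}

\paragraph{Regret of the residual.}
Consider one phase and condition on the history at its start. This fixes its vector $b$. Let $\tau=(2+\sum_iu_i/b_i)^{-1}$, so that $(\tau,\tau u)\in\K(b)$. Write $G_j(y)=F_j(y)-\ip{g_j}{y-z_j}$, which takes values in $[-1,2]$. The number reported for step $j$ is the value at $(\tau_j,\xi_j)$ of the convex function
\[
f_j(\tau',\xi')=\tfrac13\bigl(1+G_j((1-\tau')z_j+\xi')\bigr)\in[0,1].
\]
Both $f_j$ and the event that $j$ belongs to the phase are determined before the draw at step $j$. Each of the two base learners therefore faces an adversary covered by Theorem~\ref{thm:base}, whose private randomness is that of the other learner. Pad both loss sequences with zero functions after the phase ends. Then
\begin{equation}\label{eq:phase}
\E\sum_{j\text{ in the phase}}\bigl(G_j(Y_j)-G_j(z_j+\tau(u-z_j))\bigr)\le6\cR_N.
\end{equation}
Let $\E_j$ denote expectation over the draw at step $j$. By the choice of $g_j$, Jensen's inequality and the Lipschitz condition,
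\[
\E_jG_j(Y_j)=\E_jF_j(Y_j)+\norm{z_j-\bar Y_j}\ge F_j(\bar Y_j)+\norm{z_j-\bar Y_j}\ge F_j(z_j)=G_j(z_j).
\]
Convexity of $G_j$ now gives
\begin{align*}
\E_jG_j(Y_j)-G_j(z_j+\tau(u-z_j))
&\ge\tau\bigl(\E_jG_j(Y_j)-G_j(u)\bigr)\\
&\ge\tau\bigl(\E_jF_j(Y_j)-F_j(u)-\ip{g_j}{z_j-u}\bigr).
\end{align*}
Insert this in \eqref{eq:phase}, divide by $\tau$, and remove the conditioning. There are at most $P$ phases, and $b\succeq b_N$ in each, so
\[
\E\sum_{j=1}^N\bigl(F_j(Y_j)-F_j(u)-\ip{g_j}{z_j-u}\bigr)\le6P\cR_N\Bigl(2+\E\sum_i\frac{u_i}{b_{N,i}}\Bigr).
\]
Add the expectation of \eqref{eq:target}. Since $\kappa/4=6P\cR_N$, the terms in $u_i/b_{N,i}$ cancel. As $\cR_N\ge\sqrt N$, the remaining terms are $O(n^2\log^3(2N)\cR_N)$. \qed

\subsection{Proof of Proposition~\ref{prop:ramp}}

If $B>T$, the regret is at most $T\le\sqrt{TB}$. So assume $B\le T$.

For $k>-K$ we have $\Prob(\sigma_j<k)\ge p_{k-1}\ge p_k/2$. Hence every coefficient in $\Fin_j$ lies in $[0,3]$. By symmetry, so does every coefficient in $\Fout_j$. It follows that $F_j$ is convex, $1$-Lipschitz and $[0,1]$-valued.

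Let $\mathcal G_j$ be generated by $\sigma_1,\dots,\sigma_{j-1}$ and the base learners' draws up to step $j$. These draws use feedback only from $F_1,\dots,F_{j-2}$, which involve only blocks $1,\dots,j-1$. So $\sigma_j$ is independent of $\mathcal G_j$. For $t$ in block $j$, the quantities $Y_{j-1},Y_j,\theta_t,\ell_t$ are $\mathcal G_j$-measurable. Put $r_t(y)=\ell_t(y)-\ell_t(u)\in[-1,1]$. By convexity,
\[
\E[r_t(\hat y_t)\mid\mathcal G_j]\le(1-\bar\theta_t)\,r_t(Y_{j-1})+\bar\theta_t\,r_t(Y_j).
\]
Given $\mathcal G_j$, the coefficient of $\ell_t$ in $\Fin_j$ has mean $\bar\theta_t$ unless $k(t)=-K$. In that case the coefficient is $0$ and $\bar\theta_t\le p_{-K}\le1/T$. Likewise, its coefficient in $\Fout_j$ has mean $1-\bar\theta_t$ unless $k(t)=K$, in which case it is $0$ and $1-\bar\theta_t\le1/T$. Therefore
\begin{align*}
\E\sum_tr_t(\hat y_t)
&\le1+\E\sum_{j=1}^N\bigl(\Fout_j(Y_{j-1})-\Fout_j(u)+\Fin_j(Y_j)-\Fin_j(u)\bigr)\\
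&\le1+B+6B\,\E\sum_{j=1}^N\bigl(F_j(Y_j)-F_j(u)\bigr),
\end{align*}
where the term $B$ bounds the contribution of $\Fout_1$.

Now condition on all the ramp slots. Since $F_j$ involves only blocks $j$ and $j+1$, it is then determined by $z_1,\dots,z_j$, and Proposition~\ref{prop:local} applies. With $N\le2T/B$ and $B=O(H\log T)$, the total is $\tO(n^{7/2}B\sqrt N)=\tO(n^{7/2}\sqrt{TH})$. \qed

\subsection{Proof of Lemma~\ref{lem:clock}}

The bound $c_t\ge\bar d_t$ holds because $z_{j-1}\preceq\one$. By \eqref{eq:local}, both $Y_{j-1}$ and $Y_j$ lie between $z_{j-1}/4$ and $4z_{j-1}$, and so does $\hat y_t$. In particular $4\hat y_{t,i}/z_{j-1,i}\ge1$. Replacing $d_t$ by $\min\{\hat y_t,d_t\}$ in \eqref{eq:clock} therefore leaves $c_t$ unchanged.

The pace is $0$ in the first round of every slot, so the planned level changes only after a round $t$ of a ramp slot. The weight on $Y_j$ then grows by at most $c_t/16$. This includes the last round of the slot, provided that the slot does not fail. Hence
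\[
|\hat y_{t+1,i}-\hat y_{t,i}|\le4z_{j-1,i}\,c_t/16\le d_{t,i},
\]
and \eqref{eq:feasible} gives feasibility. \qed

\section{Omitted proofs from Section~\ref{sec:guarantees}}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix the demands, the losses and a best comparator $u$. Condition on the past at the start of a run with slot length $H$, and count rounds from that point. For the analysis, replace $\ell_t$ by zero after the first failed slot and after the true horizon. Whether a slot of block $j$ fails is determined by $z_{j-1}$. The modified losses and the pace \eqref{eq:clock} thus meet the hypothesis of Proposition~\ref{prop:ramp}. By Lemma~\ref{lem:clock}, the run plays the planned levels for as long as it lasts. Its expected regret against $u$ is therefore $\tO(n^{7/2}\sqrt{TH})$.

Between runs, the endpoints of the return segment are at distance at most $1$. By \eqref{eq:feasible}, round $t$ allows the policy to cover at least a fraction $\bar d_t$ of the segment. Each return therefore costs at most $H^\star$. Since $c_t\ge\bar d_t$, no slot inside the horizon fails once $H\ge16H^\star$. So there are $O(\log T)$ runs, all with $H<32H^\star$. As $H^\star\le T+1$, the first claim follows.

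For the second claim, $2^{-x}\le1-x/2$ on $[0,1]$ gives $\E[2^{-\bar d_t}\mid\F_{t-1}]\le e^{-\alpha/2}$. By Markov's inequality, $\bar d_t$ sums to less than $1$ over a given window of $H$ rounds with probability at most $2e^{-\alpha H/2}$. A union bound gives $H^\star\le\lceil2\alpha^{-1}\log(2T^2)\rceil$ with probability at least $1-1/T$. The remaining event contributes at most $1$ to the expected regret. \qed

\subsection{Proof of Proposition~\ref{prop:charge}}

Each $I_t$ has law $q$, and $\phi_i(y^\circ\pm v)=\pm1$ for all $i$. This gives $\E\pi_t(y^\circ\pm v)=0$.

Put $y_{T+1}=y_T$, $\bar\psi=\sum_iq_i\psi_i$ and $\Delta_t=\psi_{I_{t+1}}(y_{t+1})-\psi_{I_{t+1}}(y_t)$. In every round, product $I_{t+1}$ has demand $d_t^{\min}$. Under lost sales its level falls by at most $\bar d_t$. Hence $\Delta_t\ge-A\bar d_t$, and so
\begin{equation}\label{eq:onesided}
|\Delta_t|\le\Delta_t+2A\bar d_t.
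\end{equation}
The demand $d_t$ is independent of $(y_t,I_t)$, so
\[
\E\psi_{I_{t+1}}(y_t)=(1-\lambda)\,\E\psi_{I_t}(y_t)+\lambda\,\E\bar\psi(y_t).
\]
Summing over $t$, telescoping, and using $|\psi_i|\le A$ gives
\begin{equation}\label{eq:telescope}
\E\sum_{t=1}^T\Delta_t\le2A+\lambda\,\E\sum_{t=1}^T\bigl(\psi_{I_t}(y_t)-\bar\psi(y_t)\bigr).
\end{equation}
Finally, $\phi_i=\pm\psi_i$, and the index changes only when $d_t\ne0$. Thus
\[
\E\bigl|\phi_{I_{t+1}}(y_{t+1})-\phi_{I_t}(y_t)\bigr|\le\E|\Delta_t|+\lambda\,\E\Bigl[\max_i\phi_i(y_t)-\min_i\phi_i(y_t)\Bigr].
\]
Sum over $t\in[T]$ and apply \eqref{eq:onesided} and \eqref{eq:telescope}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We state the information argument in a form that also serves Theorem~\ref{thm:minimax}. The noise process is that of \citet{dekel}.

\begin{lemma}\label{lem:info}
Let the demands be i.i.d., and let $A\ge1$ and $\lambda,\beta\in[0,1]$. Let $\varphi_t$ be affine and $\pi_t$ convex on $\Y$, both determined by past demands and independent auxiliary randomness. Suppose that:
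\begin{enumerate}
\item $\varphi_t$ and $\pi_t/4$ are $A$-Lipschitz and bounded by $A$ in absolute value;
\item there are $u_{+1},u_{-1}\in\Y$ with $\varphi_t(u_{\pm1})=\pm1$ and $\E\pi_t(u_{\pm1})=0$ for all $t$;
\item under lost sales, every feasible nonanticipating sequence satisfies $M\le\lambda\Pi+2A(1+\beta T)$, where
\[
M=\E\sum_{t=1}^{T-1}|\varphi_{t+1}(y_{t+1})-\varphi_t(y_t)|,\qquad\Pi=\E\sum_{t=1}^T\pi_t(y_t).
\]
\end{enumerate}
Then there are losses satisfying Assumption~\ref{ass:problem}, with $d_t$ independent of $\F_{t-1}$, and a random $u\in\Y$ independent of the demands, such that
\[
\E\sum_t\bigl(\ell_t(y_t)-\ell_t(u)\bigr)\ge\frac{c_A}{\log^{3/2}T}\min\Bigl\{T,\sqrt{\frac T\beta},\frac{T^{2/3}}{\lambda^{1/3}}\Bigr\}
\]
for every policy, even one that sees past demands. Here $c_A>0$ depends only on $A$.
\end{lemma}

\begin{proof}
\textbf{Construction.} Let $\Lambda=1+\lfloor\log_2T\rfloor$, and set
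\[
\epsilon=\min\bigl\{(12A^4\Lambda(1+\beta T))^{-1/2},\ (\lambda A^3\Lambda T)^{-1/3}\bigr\},\qquad\eta=\lambda A^3\Lambda\epsilon^3T\in[0,1].
\]
For $t\ge1$, let $t^-$ be $t$ minus the largest power of $2$ dividing $t$. Put $W_0=0$ and $W_t=W_{t^-}+\zeta_t$, with independent standard normal variables $\zeta_t$. Then $W_t$ has variance at most $\Lambda$. Intervals $[t^-,t)$ of equal length are disjoint, so each integer lies in at most $\Lambda$ of them. Let $\chi$ be an independent uniform sign, let $u=u_{-\chi}$, and define
\[
\ell_t(y)=\frac12+\frac{W_t+\eta\,\pi_t(y)+\epsilon\chi\,\varphi_t(y)}{Z},\qquad Z=2(W_{\max}+5A),
\]
where $W_{\max}=\sqrt{2\Lambda\log(320AT/\epsilon)}$. We first analyze these losses, extending the policy in any feasible way to observations outside $[0,1]$. We clip $W_t$ at the end.

\textbf{Information.} Write $a_t=\varphi_t(y_t)$ and $o_t=W_t+\epsilon\chi a_t$, with $a_0=o_0=0$. The demands, the auxiliary randomness and the policy's seed are independent of $(\chi,W)$. Given them, observing $\ell_t(y_t)$ is equivalent to observing $o_t$. Given also $\chi$ and the earlier observations, $o_t$ is normal with mean $o_{t^-}+\epsilon\chi(a_t-a_{t^-})$ and variance $1$. Let $\Prob_\pm$ be the joint law of all these variables given $\chi=\pm1$. The chain rule gives
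\[
\mathrm{KL}(\Prob_\pm\,\|\,\Prob_\mp)=2\epsilon^2\,\E_\pm\sum_t(a_t-a_{t^-})^2.
\]
By the covering property, $\sum_t(a_t-a_{t^-})^2\le2A\Lambda\sum_{t=0}^{T-1}|a_{t+1}-a_t|$. Let $D$ be the total variation distance between $\Prob_+$ and $\Prob_-$. Averaging Pinsker's inequality over the two orders gives $D^2\le2A\Lambda\epsilon^2(A+M)$.

\textbf{Regret.} Since $|a_t|\le A$, we have $\E[\chi\sum_ta_t]\ge-ATD$. Also $AD\le\frac12+\frac12A^2D^2$. By condition 2,
\[
Z\,\E\sum_t\bigl(\ell_t(y_t)-\ell_t(u)\bigr)\ge\eta\Pi+\epsilon T(1-AD)\ge\eta\Pi+\frac{\epsilon T}2-A^3\Lambda\epsilon^3T(A+M).
\]
Condition 3 gives $A+M\le\lambda\Pi+3A(1+\beta T)$. The terms in $\Pi$ cancel by the choice of $\eta$, leaving at least
\[
\frac{\epsilon T}2-3A^4\Lambda\epsilon^3T(1+\beta T)\ge\frac{\epsilon T}4.
\]

\textbf{Clipping.} In the definition of $\ell_t$, replace $W_t$ by its projection onto $[-W_{\max},W_{\max}]$. The losses now satisfy Assumption~\ref{ass:problem}. The play is unchanged except on an event of probability at most $2Te^{-W_{\max}^2/(2\Lambda)}=\epsilon/(160A)$. In both experiments, $Z\sum_t(\ell_t(y_t)-\ell_t(u))$ is at most $10AT$ in absolute value. Its mean therefore changes by at most $\epsilon T/8$, and the expected regret is at least $\epsilon T/(8Z)$. Since $\lambda,\beta\le1$, we have $Z=O(\log T)$ with a constant depending only on $A$. Substituting $\epsilon$ finishes the proof.
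\end{proof}

Theorem~\ref{thm:lower} follows by taking $\varphi_t=\phi_{I_t}$, the loss $\pi_t$ in \eqref{eq:penalty}, $u_{\pm1}=y^\circ\pm v$ and $\beta=\alpha$. Condition 1 holds because each $\phi_i$ and $\psi_i$ is $A$-Lipschitz and bounded by $A$. Conditions 2 and 3 follow from Proposition~\ref{prop:charge}. On the cube, $y^\circ=v=\frac12\one$ gives $A=2$. \qed

\subsection{Proof of Corollary~\ref{cor:newsvendor}}

Apply the construction above with $y^\circ=(\frac12,\frac12)$, $v=(\frac12,-\frac12)$ and $d_t=e_{i_t}$, where $e_1,e_2$ are the unit vectors and the $i_t$ are independent and uniform. Here $\alpha=0$ and $\lambda=1$. On $\Y$ we have $\max_i\phi_i(y)-\min_i\phi_i(y)=2(1-y_1-y_2)$. So the losses $\ell_t$ of Lemma~\ref{lem:info} are affine, with slopes in $[-1,1]$. Define
\[
\ell_t'(y)=\tfrac15\bigl(\ell_t(y)+2(1-y_{i_t}+y_{3-i_t})\bigr),
\]
which satisfies Assumption~\ref{ass:problem}. A policy that sees past demands can compute the added term. That term has the same mean at $y_t$ and at $u$, because $i_t$ is independent of both. The lower bound therefore holds for $\ell_t'$, divided by $5$.

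The slopes of $\ell'_t$ and the inequality $\ell'_t(e_{i_t})\ge0$ show that
\[
\ell_t'(y)=h'_t(\delta_t-y_{i_t})+h_t\,y_{3-i_t},\qquad h_t,h'_t\in[\tfrac15,\tfrac35],\quad\delta_t\ge1.
\]
This is the newsvendor loss at demand $\delta_te_{i_t}$. Replacing $d_t$ by $\delta_te_{i_t}$ changes neither sales nor inventory. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\paragraph{Upper bound.}
The bound $T$ is trivial, and $\sqrt{T/(\rho\mu)}$ is Theorem~\ref{thm:upper}. Suppose that $\cS$ unlocks $\Y$. Decompose the vectors of a basis of $V$ and their negatives into the cones $C_S$, and take nonnegative combinations. This gives a constant $\Gamma$ such that every $v\in V$ can be written as
\[
v=\sum_{S\in\cS}v_S,\qquad v_S\in C_S,\qquad\sum_{S\in\cS}\norm{v_S}\le\Gamma\norm v.
\]
Choose $y^\circ$ and $r>0$ such that $y^\circ+v\in\Y$ for all $v\in V$ with $\norm v\le r$. Set
\[
m=\Bigl\lceil\max\Bigl\{\frac\Gamma\rho,\frac{2\Gamma}r,(\nu T)^{1/3}\Bigr\}\Bigr\rceil,\quad
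L=\Bigl\lceil\frac{\log(|\cS|T^2)}\nu\Bigr\rceil,\quad
H=m|\cS|L,\quad\gamma=\frac\Gamma{mr}\le\frac12.
\]
With probability at least $1-1/T$, every $L$ consecutive rounds of $[T]$ include, for each $S\in\cS$, a round with $d_t\succeq\rho\one_S$. Fix a sequence of demands and losses in this event. Its complement adds at most $1$ to the regret.

Compute planned levels on the set $\Y'=(1-\gamma)\Y+\gamma y^\circ$. Split each slot into stretches $a=0,\dots,m-1$ of $|\cS|L$ rounds, and use the pace $\theta_t=a/m$ in stretch $a$. Outside the ramp slots, play the planned level. In the ramp slot of block $j$, decompose $(Y_j-Y_{j-1})/m=\sum_Sv_S$ as above. Split each stretch into one window of $L$ rounds per basket. In the window for $S$, add $v_S$ to the level after the first round that makes this feasible. If there is no such round, keep the level fixed from then on.

The vector $v_S$ is nonnegative outside $S$, and $\norm{v_S}\le\Gamma/m\le\rho$. By \eqref{eq:feasible}, every complete window succeeds for the fixed sequence. Hence the level equals the planned level at the start of each stretch and outside the ramp slots. In particular, the feedback required by Proposition~\ref{prop:ramp} is observed. At all times, $y_t-\hat y_t$ lies in $V$ and has norm at most $\Gamma/m=\gamma r$. Since $\hat y_t\in\Y'$, this shows $y_t\in\Y$.

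The deviations cost at most $T\Gamma/m$, and moving the comparator into $\Y'$ costs at most $\gamma T$. By Proposition~\ref{prop:ramp}, the regret is
\[
\tO\Bigl(\sqrt{\frac{Tm}\nu}+\frac Tm\Bigr)=\tO\Bigl(\sqrt{\frac T{\rho\nu}}+\frac{T^{2/3}}{\nu^{1/3}}\Bigr).
\]

\paragraph{Lower bound.}
Use lost sales and the following i.i.d.\ demand. With probability $\mu$, let $d_t=\rho\one$. Otherwise, let $d_t=\rho\one_S$ with conditional probability $\nu$ for each $S\in\cS$, and $d_t=0$ with the remaining probability. Assumption~\ref{ass:demand} holds, $\alpha=\rho\mu$, and $\Prob(d_t\ne0)\le\mu+|\cS|\nu$. Write $U=\min\{T,\sqrt{T/(\rho\mu)}\}$. Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:lb1}
\mathfrak R_T=\widetilde\Omega\bigl(\min\{U,\ T^{2/3}(\mu+\nu)^{-1/3}\}\bigr).
\end{equation}

Next, let $\varphi$ be an affine function with gradient $a\succeq0$ that maps $\Y$ onto $[-1,1]$, and put $A=\max\{1,\norm a_1\}$. In one round, $\varphi(y_t)$ falls by at most $A\rho$. Its total variation is at most $2$ plus twice its total fall. Suppose that it can fall only on a demand event of probability $p$. Then Lemma~\ref{lem:info} applies with $\varphi_t=\varphi$, $\pi_t=0$, $\lambda=0$ and $\beta=\rho p$, and gives
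\begin{equation}\label{eq:lb2}
\mathfrak R_T=\widetilde\Omega\bigl(\min\{T,\ \sqrt{T/(\rho p)}\}\bigr).
\end{equation}
Taking $\varphi$ to be a function of $y_1$ alone, \eqref{eq:lb2} holds with $p=\Prob(d_t\ne0)\le\mu+|\cS|\nu$. If $\mu\ge\nu$, this is $\widetilde\Omega(U)$. If $\mu<\nu$, the larger of \eqref{eq:lb1} and \eqref{eq:lb2} is
\[
\widetilde\Omega\bigl(\min\{U,\ \sqrt{T/(\rho\nu)}+T^{2/3}\nu^{-1/3}\}\bigr).
\]
This proves the first case of the theorem.

Finally, suppose that $\cS$ does not unlock $\Y$. The polyhedral cone $C=\sum_SC_S$ is then a proper subset of $V$, so some nonzero $a\in V$ satisfies $\ip av\ge0$ on $C$. The cone $C$ contains $V\cap\R_+^n$, whose dual cone is $V^\perp+\R_+^n$. After adding an element of $V^\perp$, we may therefore assume $a\succeq0$. The function $\ip ay$ is not constant on $\Y$, so a positive rescaling and a shift turn it into a function $\varphi$ as above. Unless $d_t=\rho\one$, feasibility forces $y_{t+1}-y_t\in C$, and $\varphi$ cannot fall. Hence \eqref{eq:lb2} holds with $p=\mu$, which gives $\mathfrak R_T=\widetilde\Omega(U)$. \qed

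\end{document}
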